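\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cost}{\mathbf{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\vspace{2ex}\noindent\textbf{#1}}

\title{Tight Bounds for Negation-Limited Weak Pseudorandom Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that $\exp\big(\Theta(n^{1/3}k^{2/3})\big)$ random samples are necessary and sufficient to distinguish $k$-monotone functions from uniformly random functions, for all $2\le k\le n/2$. The earlier upper bound, by Chen, Guo, Li, Lin, and Sun (ToC'24), is $\exp\big(O(n^{1/3}(k\log n)^{2/3})\big)$. We also replace $\log n$ by $\log(n/k)$ in their running time.

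Efficient functions come close to this limit. If one-way functions exist, then polynomial-size circuits with \emph{a single negation} compute weak pseudorandom functions. If subexponentially hard one-way functions exist, then $\log k$ negations give security $\exp\big(\tilde\Omega(n^{1/3}k^{2/3})\big)$.
\end{abstract}

\maketitle

\section{Introduction}

The number of negation gates is one of the few circuit parameters for which the cost of a cryptographic primitive can be determined almost exactly. This work does so for weak pseudorandom functions. We first recall the primitive, the model, and what is known about their combination.

\head{Pseudorandom functions.} A pseudorandom function (PRF)~\cite{GGM} looks random to an efficient adversary who chooses the inputs. A \emph{weak} PRF only has to look random on independent uniform inputs. One can be built from the other in polynomial time, but in a restricted circuit class they may behave very differently.

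\head{Negation-Limited Computation.} Markov~\cite{Mar} showed that about $\log n$ negations suffice for every Boolean function. Up to a constant factor in $k$, circuits of unbounded size with $\log k$ negations compute the \emph{$k$-monotone} functions, that is, the parities of $k$ monotone functions. Blais et al.~\cite{BCOST} learn these in time $n^{O(k\sqrt n)}$. Black~\cite{Bla} proved that learning or testing them from random samples takes $\exp(\Omega(\min\{k\sqrt n,n\}))$ samples. That lower bound does not apply to the easier task of distinguishing them from a random function.

\head{PRFs in Negation-Limited Computation.} Guo et al.~\cite{GMOR} proved that PRFs need $\log n-O(1)$ negations, and noted that the learner of Blum et al.~\cite{BBL} rules out monotone weak PRFs. Chen et al.~\cite{CGLLS} used Fourier analysis on slices to break every $k$-monotone weak PRF with
\[
\exp\big(O(n^{1/3}(k\log n)^{2/3})\big)
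\]
time and samples. We know of no better published bound for either resource. They conjectured that their bound is not tight, and asked whether one negation can be broken in polynomial time. This leaves two questions.
\begin{quote}\it
How secure can a $k$-monotone family be? Can an efficient weak PRF use fewer negations than a PRF?
\end{quote}

\subsection{Our Results}

\begin{definition}[Weak Pseudorandom Functions]
A family is a distribution over functions $f:\{0,1\}^n\to\{0,1\}$. A distinguisher receives samples $(x,f(x))$ with independent uniform $x$. Its advantage is the absolute difference between its acceptance probabilities when $f$ is drawn from the family and when $f$ is uniformly random. The family is a $(c,\epsilon)$-secure weak PRF if no circuit of size $c$ has advantage more than $\epsilon$.
\end{definition}

Our main result settles the number of samples, up to the constant in the exponent.

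\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following hold for all large $n$ and all $2\le k\le n/2$.
\begin{enumerate}
\item[(a)] Some distinguisher with $\exp(Cn^{1/3}k^{2/3})$ samples accepts every $k$-monotone function with probability at least $0.9$, and accepts a uniformly random function with probability at most $0.1$.
\item[(b)] There is a family of $k$-monotone functions against which every distinguisher with at most $\exp(cn^{1/3}k^{2/3})$ samples has advantage at most $\exp(-cn^{1/3}k^{2/3})$.
\end{enumerate}
\end{theorem}

Part (a) removes the factor $\log^{2/3}n$ from the exponent in the sample bound of~\cite{CGLLS}. Part (b) shows that nothing more can be removed. In particular, one negation cannot be broken in time $\exp(o(n^{1/3}))$.

The distinguisher in part (a) searches a doubly exponential set, so it saves samples and not time. Our bound on time is the following.

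\begin{theorem}\label{thm:time}
For $2\le k\le n/2$, the acceptance probabilities in Theorem~\ref{thm:main}(a) can be achieved in time $\exp\big(O(n^{1/3}(k\log(n/k))^{2/3})\big)$.
\end{theorem}

This matches~\cite{CGLLS} for $k\le n^{1-\Omega(1)}$ and improves on it for $k=n^{1-o(1)}$. It implies that $(2^{\Omega(n)},1/3)$-secure weak PRFs need $\log n-O(1)$ negations, whereas~\cite{CGLLS} gives $\log n-O(\log\log n)$.

The functions in Theorem~\ref{thm:main}(b) are not efficiently computable. Our last result gives efficient ones. Negations are counted in the circuit that computes the function for a fixed key.

\begin{theorem}\label{thm:prf}
If there are one-way functions secure against polynomial-size circuits, then there is an efficiently samplable family of polynomial-size circuits with one negation against which every polynomial-size distinguisher has negligible advantage.

Suppose that, for some $\gamma>0$, there is a one-way function that circuits of size $2^{\kappa^\gamma}$ invert with probability at most $2^{-\kappa^\gamma}$ on inputs of length $\kappa$. Then for every power of two $2\le k\le n$ there is an efficiently samplable family of polynomial-size circuits with at most $\log k$ negations that is a $(2^s,2^{-s})$-secure weak PRF, where
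\[
s=\Omega\big(n^{1/3}k^{2/3}/\log^{4/3}n\big).
\]
\end{theorem}

So, if one-way functions exist, weak PRFs need exactly one negation, while PRFs need $\log n-O(1)$.

\head{Our Techniques.} Like Chen et al.~\cite{CGLLS}, we move slightly away from the middle of the cube to find a distribution under which the total influence $K$ is small. We then cover all functions of influence $K$ by a set whose logarithmic size is $2^{O(K)}\log n$. Friedgut's theorem~\cite{Fri} and the Fourier concentration theorem of Kelman et al.~\cite{KKLMS} lead to $2^{O(K^2)}$ and $2^{O(K\log K)}$ in place of $2^{O(K)}$, and neither would improve on~\cite{CGLLS}. A bound of the required form would follow from the Fourier entropy-influence conjecture~\cite{FK}, which we neither use nor prove. Instead we show that a logarithmic measure of description length is almost subadditive over blocks of variables. The proof uses conditioning to remove correlations, as in~\cite{Mon,RT}, and a complex interpolation argument in the spirit of~\cite{SBT}.

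For the lower bound we use the random DNFs of Talagrand~\cite{Tal}, stacked on consecutive groups of slices as in~\cite{Bla}. Two thresholds make the output exactly unbiased on every relevant slice. The efficient construction starts from pseudorandom slice functions and a noise-sensitive monotone combiner, which Dachman-Soled et al.~\cite{DLMSWW} used to prove hardness of learning. Our combiner begins with recursive majority (see~\cite{MO}). Its further layers make the bias so nearly symmetric that slice functions can cancel the remainder on every relevant input.

\head{Paper Organization.} Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:cover} proves the covering bound. Section~\ref{sec:dist} gives the distinguishers. Sections~\ref{sec:lower} and~\ref{sec:prf} give the two constructions.

\section{Preliminaries}\label{sec:pre}

We write $\log$ for the base-2 logarithm and $|x|$ for Hamming weight. Implied constants are absolute, and $n$ is sufficiently large.

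\subsection{Negations, $k$-monotone Functions, Slice Functions}

A circuit with $\nu$ negations computes an $O(2^\nu)$-monotone function~\cite{Mar,BCOST}. A \emph{slice function} at weight $r$ equals $0$ when $|x|<r$ and $1$ when $|x|>r$.

\begin{theorem}[Berkowitz~\cite{Ber}; see also~\cite{Val}]\label{thm:berk}
A circuit of size $s$ for a slice function can be converted in polynomial time into a monotone circuit of size $\poly(s,n)$.
\end{theorem}

A \emph{window} is an interval of Hamming weights. The next lemma joins windows by a standard binary search.

\begin{lemma}\label{lem:stack}
Let $W_1<\dots<W_J$ be disjoint windows, and let $g_j,g_j'$ be monotone on $\{x:|x|\in W_j\}$. Let $f=g_j\wedge\neg g'_j$ on that set, and $f=0$ outside the windows. Then $f$ is $2J$-monotone. If $J<2^\nu\le n$ and the $g_j,g'_j$ are given by monotone circuits of size $s$, then $f$ has a circuit of size $\poly(s,n)$ with at most $\nu$ negations.
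\end{lemma}

\begin{proof}
Let $G_{2j-1}$ and $G_{2j}$ be $0$ below $W_j$, be $1$ above $W_j$, and equal $g_j$ and $g_j\wedge g_j'$ respectively on $W_j$. These functions are monotone, $G_1\ge G_2\ge\cdots$, and their parity is $f$. In the second case they have small monotone circuits, since threshold functions do.

Pad the sequence with zeros to length $2m-1$, where $m=2^\nu$. The sequence $G_{m+i}\vee(\neg G_m\wedge G_i)$, $1\le i<m$, is sorted, has the same parity, and costs one negation. After $\nu$ such steps one function remains.
\end{proof}

\subsection{Orthogonal Basis for the Biased Cube}

Let $\mu_p$ be the product measure whose bits have mean $p\in[1/4,3/4]$. The functions $\chi^p_S=\prod_{i\in S}(x_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis, and $\hat g(S)$ denotes a coefficient in this basis. The operator $T_\rho$ multiplies $\hat g(S)$ by $\rho^{|S|}$. For $\rho\in[0,1]$ it is a contraction on every $L^q(\mu_p)$. Put $\Delta_ig=g-\E_{x_i}g$.

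For a Boolean function $f$, let $\I_p[f]=\sum_i\Pr_{\mu_p}[f(x)\ne f(x^{\oplus i})]$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. If $f$ is $\pm1$-valued, then
\begin{equation}\label{eq:inf}
\sum_S|S|\hat f(S)^2=\sum_i\|\Delta_if\|_1=4p(1-p)\I_p[f]\le\I_p[f].
\end{equation}
Hypercontractivity~\cite[Chapter 10]{OD} gives $\|g\|_4\le6^{d/2}\|g\|_2$ for $g$ of degree at most $d$. By duality, the part of degree at most $d$ of any $g$ satisfies
\begin{equation}\label{eq:hyper}
\|g^{\le d}\|_2^2\le6^d\|g\|_{4/3}^2.
\end{equation}

The following is the product-measure version of the bound on slice influences in~\cite{CGLLS}.

\begin{lemma}\label{lem:bias}
Let $f$ be $k$-monotone, let $0<\delta\le1/4$, and let $P_\delta=\{1/2+j/n^2:0\le j\le\delta n^2,\ j\in\mathbb Z\}$. Then $\I_p[f]\le2k/\delta$ for some $p\in P_\delta$.
\end{lemma}

\begin{proof}
For monotone $g$, the Margulis--Russo formula~\cite[Chapter 8]{OD} states that $\I_p[g]=\frac{d}{dp}\Pr_{\mu_p}[g=1]$. Influence is subadditive under parity, so $\int_0^1\I_p[f]\,dp\le k$. Hence $\I_p[f]\le k/\delta$ for some $p\in[1/2,1/2+\delta]$. Rounding $p$ down to $P_\delta$ moves $\mu_p$ by at most $1/n$ in total variation, and so changes $\I_p[f]$ by at most $1$.
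\end{proof}

\subsection{Basic Inequalities}

We use the inequalities of Hoeffding, Bernstein and Pinsker, and the chain rule for entropy $H$ and mutual information $I$. We also use the following bound~\cite{Mau}. If $X$ is a sum of independent nonnegative variables $X_j$, then for $\theta>0$,
\begin{equation}\label{eq:tail}
\Pr[X\le\E X-\theta]\le\exp\Big(-\frac{\theta^2}{2\sum_j\E X_j^2}\Big).
\end{equation}

\begin{proposition}\label{prop:phi}
Let $\phi(v)=-\ln(e^{-v}-1/2)$. Then $\phi(v)/v$ is increasing on $[1/2,2/3]$.
\end{proposition}

\begin{proof}
The derivative $\phi'(v)=1/(1-e^v/2)$ is increasing, so $v\phi'(v)-\phi(v)$ is increasing. At $v=1/2$ it exceeds $2.8-2.3>0$.
\end{proof}

\section{Covering Property of Low-Influence Functions}\label{sec:cover}

In this section and the next, Boolean functions take values in $\{\pm1\}$. Here $p\in[1/4,3/4]$ is fixed, and all inputs are drawn from $\mu_p$.

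\begin{lemma}\label{lem:net}
For every $K\ge1$ there is a set $\cH$ of Boolean functions on $\{0,1\}^n$ with $\log|\cH|\le2^{O(K)}\log n$ such that every Boolean $f$ with $\I_p[f]\le K$ satisfies $\E_{\mu_p}[fh]\ge1/2$ for some $h\in\cH$.
\end{lemma}

We measure how much must be said about a random function in order to predict its value.

\begin{definition}[Sketches and cost]
Let $F:\{0,1\}^V\to[-1,1]$ be a random function with finitely many possible outcomes, and let $x$ be an independent input. A \emph{sketch of size $s$} is a rule that assigns to each outcome of $F$ a string $c(F)\in\{0,1\}^s$ and a list $L(F)\in V^s$. Its \emph{view} is $Z=(c(F),x_{L(F)})$, and its \emph{error} is $\E\big(F(x)-\E[F(x)\mid Z]\big)^2$. Let $e_t(F)$ be the least error of a sketch of size $2^t$. The \emph{cost} of $F$ is
\[
\cost(F)=\sum_{t\ge0}e_t(F).
\]
\end{definition}

A view contains the values of the listed variables but not their names. Strings and lists can be padded, so $e_t(F)$ is nonincreasing. It is at most $1$ and is eventually $0$. For nonempty $U\subseteq V$, let $F^U$ be the random function obtained from $F$ by fixing the variables outside $U$ at random.

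Lemma~\ref{lem:net} follows from a crude bound on the cost and an approximate subadditivity.

\begin{proposition}\label{prop:base}
$\cost(F)=O\big(1+\E\sum_S|S|^2\hat F(S)^2+\E\sum_i\|\Delta_iF\|_1\big)$.
\end{proposition}

\begin{proposition}\label{prop:add}
Let $V$ be the disjoint union of nonempty sets $A$ and $B$, and let $\sigma=\cost(F^A)+\cost(F^B)$. Then $\cost(F)\le\sigma+O(\log(2+\sigma))$.
\end{proposition}

We deduce the lemma first.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\cH$ be a maximal set of Boolean functions of influence at most $K$ with pairwise $L^2$ distances greater than $1$. By maximality it has the covering property, so it remains to bound its size. Let $N$ be the least power of two with $N\ge100K$. If $N>n$, then $\log|\cH|\le2^n\le2^{200K}$. So assume $N\le n$.

Draw $f$ uniformly from $\cH$ and put $F=T_{1-1/N}f$. By \eqref{eq:inf}, and since $T_\rho$ commutes with $\Delta_i$,
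\[
\|F-f\|_2^2\le K/N\le1/100,\qquad\sum_i\|\Delta_iF\|_1\le K.
\]
Partition $[n]$ at random into $N$ blocks whose sizes differ by at most one, and let $U$ be a random block. Then $\E\sum_{i\in U}\|\Delta_iF^U\|_1\le K/N\le1$, and
\[
\E\sum_{S\subseteq U}|S|^2\widehat{F^U}(S)^2=\E\sum_{S\subseteq[n]}|S\cap U|^2\hat F(S)^2
\le\max_{d\ge0}\Big(\frac{2d}N+\frac{4d^2}{N^2}\Big)e^{-2d/N}=O(1).
\]
By Proposition~\ref{prop:base}, we can fix a partition for which the average of $\cost(F^U)$ over the blocks is $O(1)$.

Place the blocks at the leaves of a complete binary tree. Let $\sigma_j$ be the average of $\cost(F^U)$ over the nodes of height $j$, where $U$ is the union of the blocks below the node. Proposition~\ref{prop:add} and concavity give
\[
\sigma_{j+1}\le2\sigma_j+O(\log(2+\sigma_j)).
\]
This first yields $\sigma_j\le2^{O(j+1)}$, and then $\sigma_{j+1}\le2\sigma_j+O(j+1)$. Thus $\sigma_j=O(2^j)$, and $\cost(F)=O(K)$.

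Consequently $e_t(F)\le1/100$ for some $t=O(K)$. As a function of $x$, the predictor $\E[F(x)\mid Z]$ of the optimal sketch is determined by $(c(F),L(F))$. It is therefore one of at most $(2n)^{2^t}$ functions. By Markov's inequality, at least half of the $f\in\cH$ lie within distance $1/10+1/\sqrt{50}<1/2$ of their predictor. No two of these have the same predictor, so $|\cH|\le2(2n)^{2^t}$.
\end{proof}

The crude bound follows Friedgut's argument~\cite{Fri}.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Fix an integer $d\ge1$ and an outcome of $F$, and put $\gamma=\sum_i\|\Delta_iF\|_1$. Let $J$ consist of the $2^{12d}$ variables with the largest $\|\Delta_iF\|_1$, or of all variables if there are fewer. Since $|\Delta_iF|\le2$, inequality \eqref{eq:hyper} gives
\[
\sum_{|S|\le d,\ S\not\subseteq J}\hat F(S)^2\le\sum_{i\notin J}\|(\Delta_iF)^{\le d}\|_2^2\le\sqrt2\cdot6^d\sum_{i\notin J}\|\Delta_iF\|_1^{3/2}\le2\cdot8^{-d}\gamma^{3/2}.
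\]
The left side is also at most $1$, so it is at most $2\cdot4^{-d}\gamma$.

The sketch lists $J$, and records $\hat F(S)$ to $O(d^2)$ bits for each $S\subseteq J$ with $|S|\le d$. Its size is at most $2^{Cd^2}$ for a constant $C$. So for $t\ge Cd^2$,
\[
e_t(F)\le\E\sum_{|S|>d}\hat F(S)^2+4^{-d}(1+2\E\gamma).
\]
Apply this to the $O(d)$ values of $t$ in $[Cd^2,C(d+1)^2)$ and sum over $d$.
\end{proof}

We turn to Proposition~\ref{prop:add}. Write $x=(y,z)$ with $y\in\{0,1\}^A$ and $z\in\{0,1\}^B$, so that $F^A=F(\cdot,z)$ and $F^B=F(y,\cdot)$. The next claim says that a view of $F^A$ and a view of $F^B$ become nearly independent given a view of $F$ whose size is about the product of their sizes.

\begin{claim}\label{cl:pin}
For $a,b\ge0$, let $X_a$ be the view at $y$ of a sketch of $F^A$ of size at most $2^a$, and let $Y_b$ be the view at $z$ of a sketch of $F^B$ of size at most $2^b$. There are sketches of $F$ of sizes $O(2^t(t+2)^{12})$, $t\ge0$, whose views $Z_t$ satisfy the following. Each $Z_{t+1}$ determines $Z_t$. Whenever $a+b\le t$ and $u=u(X_a)$, $v=v(Y_b)$ take values in $[-2,2]$,
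\[
\big|\E\Cov(u,v\mid Z_t)\big|=O(\eta),\qquad\eta=\eta(a,b,t):=2^{(a+b-t)/2}(t+2)^{-4}.
\]
\end{claim}

\begin{proof}
\emph{Ranking the variables.} Let $L_a(F,z)$ be the list used by $X_a$. For each outcome of $F$, sort the variables $i\in A$ by decreasing score
\[
\sum_{a\ge0}\frac{\Pr_z[i\in L_a(F,z)]}{(a+1)^22^a},
\]
and rename them $1,2,\dots$ in this order. Do the same for $B$. The renaming depends only on $F$, so $F,y,z$ remain independent with the same distributions. The scores sum to less than $2$, so for every outcome of $F$,
\begin{equation}\label{eq:freq}
\Pr_z[i\in L_a(F,z)]\le2(a+1)^22^a/i.
\end{equation}

For $r>a$, let $\alpha_a^r=\alpha^r_a(F,z)$ record three things: the string used by $X_a$, the relative order of the entries of $L_a$ (including ties), and the names of those entries that are at most $2^r$. This takes $O(2^ar)$ bits. Define $\beta_b^r(F,y)$ from $Y_b$ in the same way. Put $r_t=t+\lceil12\log(t+2)\rceil$ and $R=2^{r_t}$, and abbreviate $\alpha_a=\alpha_a^{r_t}$ and $\beta_b=\beta_b^{r_t}$. Our view will be
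\[
Z_t=(c_t(F),y_{\le R},z_{\le R}).
\]

\emph{Choosing the string.} Start with $c=c_{t-1}$, which is empty if $t=0$. Suppose that $I(\alpha_a;\beta_b\mid c,y,z)>\eta^2$ for some $a+b\le t$. Then some fixed $z_0$ satisfies $I(\alpha_a(F,z_0);\beta_b\mid c,y)>\eta^2$. Append $\alpha_a(F,z_0)$ to $c$, and repeat as long as such a pair $(a,b)$ exists.

A step adds $O(2^a(t+2))$ bits and lowers the potential $\sum_{b\le t}2^{-b}H(\beta_b\mid c,y)$ by at least $2^{a-t}(t+2)^{-8}$. The potential is nonnegative and starts at $O((t+2)^2)$. So the process stops after adding $O(2^t(t+2)^{11})$ bits. Let $c_t$ be the result. Then the views $Z_t$ are nested and have the required sizes.

Fix $a+b\le t$. Since $F,y,z$ are independent, the chain rule gives
\begin{equation}\label{eq:mi}
I(\alpha_a;\beta_b\mid Z_t)\le I(\alpha_a,z;\beta_b,y\mid c_t)=I(\alpha_a;\beta_b\mid c_t,y,z)\le\eta^2.
\end{equation}

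\emph{The remaining variables.} Let $\xi$ consist of the values in $y$ of the distinct entries of $L_a$ that exceed $R$, in increasing order of name. Define $\xi'$ from $Y_b$ in the same way. Then $X_a$ is determined by $(\alpha_a,y_{\le R},\xi)$, and $Y_b$ by $(\beta_b,z_{\le R},\xi')$. We show that $\xi$ and $\xi'$ can be replaced by fresh $\mu_p$-bits.

Fix $F$. For $r\ge r_t$, consider the increasing histories
\[
\Pi_r=(\alpha_a^{r+1},\beta_b^{r+1},y_{\le2^r},z_{\le2^r}).
\]
The history $\Pi_r$ determines the sets $L\subseteq A$ and $M\subseteq B$ of listed variables with names in $(2^r,2^{r+1}]$. Given $\Pi_r$, the inputs $y$ and $z$ are independent, and $y$ is conditioned only on $(\beta_b^{r+1},y_{\le2^r})$. The set $L$ is a function of $z$. So the expected Kullback--Leibler divergence from $\mu_p$ of the law of $y_L$ given $\Pi_r$ is at most
\[
\sum_{2^r<i\le2^{r+1}}\Pr_z[i\in L]\cdot I(y_i;\beta_b^{r+1}\mid y_{<i})\le2(a+1)^22^{a-r}H(\beta_b^{r+1})=O\big((t+1)^2r2^{a+b-r}\big).
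\]
Here we used the chain rule, the independence of the bits of $y$, and \eqref{eq:freq}. The same bound holds for $z_M$.

For each $r$ in turn, couple $(y_L,z_M)$ optimally, given $\Pi_r$, with a string of independent $\mu_p$-bits, using new auxiliary randomness. Each replacement string is a function of $\Pi_{r+1}$ and its auxiliary randomness, so the later replacements are still fresh. By Pinsker's inequality, the probability that any bit changes is
\[
\sum_{r\ge r_t}O\Big((t+1)\sqrt{r2^{a+b-r}}\Big)=O(\eta).
\]

We obtain views $\tilde X_a,\tilde Y_b$ that equal $X_a,Y_b$ with probability $1-O(\eta)$. In them, $\xi$ and $\xi'$ are read from two $\mu_p$-strings that are independent of each other and of $(F,\alpha_a,\beta_b,Z_t)$. By \eqref{eq:mi}, $I(\tilde X_a;\tilde Y_b\mid Z_t)\le\eta^2$. A second application of Pinsker's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
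Let $G=F(x)$, with norms and inner products taken over both $F$ and $x$. Let $X_a$ be the joint view of optimal sketches of $F^A$ of sizes $2^0,\dots,2^{a-1}$, so that $X_0$ is empty. Put $u_0=\E G$ and $u_a=\E[G\mid X_a]-\E[G\mid X_{a-1}]$ for $a\ge1$. The $u_a$ are orthogonal and bounded by $2$, finitely many are nonzero, and they sum to $G$. Moreover,
\begin{equation}\label{eq:moment}
\sum_aa\|u_a\|^2=\sum_{a\ge0}\big\|G-\E[G\mid X_a]\big\|^2\le1+\cost(F^A).
\end{equation}
Define $Y_b$ and $v_b$ from $F^B$ in the same way.

Take $Z_t$ from Claim~\ref{cl:pin}, let $E_t$ be conditional expectation given $Z_t$, and put $E_{-1}=0$. Fix $T\ge1$. The operators $D_t=E_t-E_{t-1}$ for $0\le t<T$ and $D_T=\mathrm{Id}-E_{T-1}$ are mutually orthogonal projections that sum to the identity. Consider the Laurent polynomial
\[
\Gamma(\zeta)=\sum_{a,b,t}\zeta^{a+b-t}\langle u_a,D_tv_b\rangle.
\]
If $|\zeta|=1$, then $\sum_t\zeta^{-t}D_t$ is unitary, and both $\sum_a\zeta^au_a$ and $\sum_b\zeta^bv_b$ have norm $\|G\|$. So on the unit circle,
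\[
|\Gamma(\zeta)|\le\|G\|^2=\Gamma(1)\le1.
\]

Next, $\langle u_a,(\mathrm{Id}-E_t)v_b\rangle=\E\Cov(u_a,v_b\mid Z_t)$. If $t-a-b=j\ge1$, the claim at $t-1$ and at $t$ therefore gives $|\langle u_a,D_tv_b\rangle|=O(2^{-j/2}(t+1)^{-4})$. For each $t$ there are at most $t$ such pairs $(a,b)$, so the coefficient of $\zeta^{-j}$ in $\Gamma$ is $O(2^{-j/2})$. Since $2^{-1/2}<3/4$, the negative powers in $\Gamma$ sum to $O(1)$ on $|\zeta|\ge3/4$. The other terms form a polynomial that is $O(1)$ on the unit circle, and hence on the unit disk. Thus $|\Gamma|=O(1)$ on $|\zeta|=3/4$.

It follows that, for an absolute constant $C$, the harmonic function
\[
\operatorname{Re}\Gamma(\zeta)-\Gamma(1)+C\ln|\zeta|
\]
is nonpositive on the boundary of the annulus $3/4\le|\zeta|\le1$. By the maximum principle it is nonpositive on the whole annulus. It vanishes at $\zeta=1$, so $\Gamma'(1)\ge-C$. On the other hand,
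\[
\Gamma'(1)=\sum_aa\|u_a\|^2+\sum_bb\|v_b\|^2-\sum_tt\|D_tG\|^2.
\]
The last sum equals $\sum_{t<T}\epsilon_t$, where $\epsilon_t=\|G-E_tG\|^2$. By \eqref{eq:moment}, letting $T\to\infty$ gives $\sum_t\epsilon_t\le\sigma+O(1)$.

Finally, $Z_t$ comes from a sketch of size at most $2^{\tau(t)}$, where $\tau(t)=t+\lceil12\log(t+2)\rceil+C'$ for an integer constant $C'$. Hence
\[
\cost(F)\le\tau(0)+\sum_t\big(\tau(t+1)-\tau(t)\big)\epsilon_t\le\sigma+O\Big(1+\sum_{j\ge0}\epsilon_{2^j}\Big).
\]
The $\epsilon_t$ are nonincreasing, so $\epsilon_{2^j}\le\min\{1,(\sigma+O(1))2^{-j}\}$. The last sum is therefore $O(\log(2+\sigma))$.
\end{proof}

\section{Distinguishers for $k$-monotone Functions}\label{sec:dist}

This section proves Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:time}.

Let $c_0$ be a sufficiently small constant. If $c_0n\le k\le n/2$, both statements allow $2^{O(n)}$ samples and time, so we can collect the whole truth table. Starting at $0^n$, repeatedly move to the first upper neighbor with a different value. Accept if the walk gets stuck after at most $n/2$ moves. A $k$-monotone function is always accepted. A random function is accepted with probability at most $n2^{-n/2}$.

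From now on let $k\le c_0n$. Both distinguishers below then use at most $2^{n/3}$ samples. With probability $1-o(1)$ the inputs are distinct, so we may treat the labels of a random function as independent signs. Expectations without a subscript are over uniform $x$. For $p\in P_\delta$, the density $w_p(x)=2^n\mu_p(x)$ satisfies
\begin{equation}\label{eq:density}
\E w_p^2=\big(1+4(p-1/2)^2\big)^n\le e^{4n\delta^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $s=n^{1/3}k^{2/3}$ and $\delta=(k/n)^{1/3}$, so that $n\delta^2=k/\delta=s$. For $p\in P_\delta$, let $\cH_p$ be given by Lemma~\ref{lem:net} with $K=2s$. Put $B=4e^{4s}$ and $\tilde w_p=w_p\mathbf 1[w_p\le B]$. The distinguisher accepts if the empirical mean of $\tilde w_pfh$ is at least $1/8$ for some $p\in P_\delta$ and some $h\in\cH_p$.

\head{Soundness.} For a random function, each empirical mean is an average of $m$ independent variables of mean zero in $[-B,B]$. By Hoeffding's inequality and a union bound, a suitable $m=O\big(B^2\log(2\sum_p|\cH_p|)\big)$ makes the acceptance probability at most $0.05$.

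\head{Completeness.} Let $f$ be $k$-monotone. Lemmas~\ref{lem:bias} and~\ref{lem:net} give $p$ and $h\in\cH_p$ with $\E[w_pfh]\ge1/2$. By \eqref{eq:density}, $\E|w_p-\tilde w_p|\le\E w_p^2/B\le1/4$. So $\E[\tilde w_pfh]\ge1/4$, and Hoeffding's inequality shows that $f$ is accepted with probability at least $0.95$.

\head{Complexity.} We have $|P_\delta|\le n^2$ and $\log|\cH_p|\le2^{O(s)}\log n$, so $m=2^{O(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\delta=\big(\frac kn\log\frac nk\big)^{1/3}$ and $d=\lfloor4k/\delta\rfloor$. Then $ek\le d\le n$, so the number $D$ of subsets of $[n]$ of size at most $d$ satisfies
\[
D\le(en/d)^d\le(n/k)^{4k/\delta}=2^{4n\delta^2}.
\]
Draw $m=\lceil100n^2D^2e^{4n\delta^2}\rceil$ samples. Accept if, for some $p\in P_\delta$ and some $|S|\le d$, the empirical mean of $w_p\chi_S^pf$ has absolute value at least $(8D)^{-1/2}$.

Each $i\in S$ contributes a factor $\pm2\sqrt{p(1-p)}$ to $w_p\chi_S^p$. So $\E(w_p\chi_S^p)^2\le e^{4n\delta^2}$, as in \eqref{eq:density}. By Chebyshev's inequality, with probability at least $0.92$ every empirical mean differs from its expectation by less than $(8D)^{-1/2}$. For a random function the expectations are $0$. For a $k$-monotone $f$, Lemma~\ref{lem:bias} and \eqref{eq:inf} give $p$ with $\sum_{|S|\le d}\hat f(S)^2\ge1/2$. Then one expectation has absolute value at least $2(8D)^{-1/2}$. Arithmetic to $\poly(n)$ bits suffices, and the running time is $2^{O(n\delta^2)}$.
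\end{proof}

\section{Statistically Secure $k$-monotone Families}\label{sec:lower}

We return to $\{0,1\}$-valued functions and prove the matching lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $w=\lfloor n^{1/3}k^{2/3}/100\rfloor$, and identify inputs with subsets of $[n]$. Give each $w$-subset $T$ an independent exponential variable $\xi_T$ of mean $1$. Put $U(x)=\min_{T\subseteq x}\xi_T$. This is nonincreasing in $x$. For $|x|=r$ it is exponential with rate $\lambda_r=\binom rw$.

Split the weights $r$ with $|r-n/2|\le\sqrt{nw}$ into windows of at most $\lceil n/(32w)\rceil$ weights each. These weights lie in $[0.4n,0.6n]$, and there are at most $3\sqrt{nw}$ of them. So $\lceil96w^{3/2}/\sqrt n\rceil\le\lfloor k/2\rfloor$ windows suffice.

Fix a window $W$. Since $\lambda_{r+1}/\lambda_r\le1+3w/n$, the rates on $W$ differ by a factor less than $4/3$. Put $\alpha=1/(2\lambda_{\min W})$, so that $v_r=\alpha\lambda_r\in[1/2,2/3]$. Put $\beta_r=\alpha\phi(v_r)/v_r$, which is nondecreasing in $r$ by Proposition~\ref{prop:phi}. On $W$, define
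\[
f(x)=[U(x)\le\beta_{|x|}]\wedge\neg[U(x)\le\alpha].
\]
Set $f=0$ outside the windows. By Lemma~\ref{lem:stack}, $f$ is $k$-monotone. For $|x|=r$ in a window,
\[
\Pr[f(x)=1]=e^{-v_r}-e^{-\phi(v_r)}=1/2.
\]

Draw $m$ uniform inputs. Except with probability $2me^{-2w}+m^2e^{-n/200}$, all their weights lie in the windows and any two of them share at most $0.3n$ elements. Fix such inputs, and call $T$ \emph{shared} if it is contained in two of them. For each input, at most a fraction $m(3/4)^w$ of its $w$-subsets are shared.

Now give each input its own new copies of the $\xi_T$ for shared $T$. The labels become independent uniform bits. A label can change only if its old or its new minimum is attained at a shared set. The advantage of any distinguisher is therefore at most
\[
2me^{-2w}+m^2e^{-n/200}+2m^2(3/4)^w=m^22^{-\Omega(w)}.\qedhere
\]
\end{proof}

\section{Efficient Weak PRFs with Few Negations}\label{sec:prf}

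This section proves Theorem~\ref{thm:prf}. We first work with a random oracle $\cO$ that maps strings of length $\poly(n)$ to bits.

A \emph{probe} consists of a label, indices $i_1,\dots,i_\ell\in[n]$ and a threshold $\theta$. Its value at $x$ is
\[
\big[x_{i_1}+\dots+x_{i_\ell}+\cO(\text{label},x_{i_1},\dots,x_{i_\ell})\ge\theta\big].
\]
For every $\cO$, this is a slice function of its $\ell$ arguments. Different probes always have different labels, and all indices are independent and uniform. We call the indices and thresholds the \emph{wiring}.

The next proposition replaces a term of the DNF in Section~\ref{sec:lower}. It gives a monotone event whose probability over the oracle is inverse polynomial on average, and is almost never large.

\begin{proposition}\label{prop:term}
There is a constant $c_1>0$ with the following property. Let $n^{1/4}\le\ell\le n$, and let $W\subseteq[0.4n,0.6n]$ be a window with $\max W-\min W\le c_1n/(\ell\log^2n)$. One can efficiently sample a polynomial-size read-once formula $C$ over probes, with AND, OR and majority-of-three gates, such that $Q(x)=\Pr_\cO[C(x)=1]$ satisfies the following for each $x$ with $|x|=r\in W$.
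\begin{enumerate}
\item[(i)] $\lambda_r=\E Q(x)$ depends only on $r$ and is nondecreasing in $r$. With $\lambda=\lambda_{\min W}$, we have $n^{-22}\le\lambda\le\lambda_r\le1.01\lambda\le n^{-20}$.
\item[(ii)] $\Pr[Q(x)>n^{-10}]\le e^{-n^2}$.
\end{enumerate}
The expectation and the probability are over the wiring. The numbers $\lambda_r$, and $Q(x)$ given the wiring, are computable in polynomial time.
\end{proposition}

We use the proposition first and prove it afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:prf}]
Let $\ell=\lfloor c_2n^{1/3}k^{2/3}/\log^{4/3}n\rfloor$ for a small constant $c_2$. Then $3\sqrt{n\ell}\le(k-1)c_1n/(\ell\log^2n)$. So the weights with $|r-n/2|\le\sqrt{n\ell}$ split into at most $k-1$ windows to which Proposition~\ref{prop:term} applies. We set $f=0$ outside them and describe $f$ on one window $W$.

\head{Construction.} Let $N=\lceil3/\lambda\rceil$, and sample independent formulas $C_1,\dots,C_N$ and $C'_1,\dots,C_N'$. Define
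\[
\sigma_x(a)=-\sum_{j\le a}\ln(1-Q_j(x)),
\]
and define $\sigma_x'$ likewise. Call the wiring \emph{good} if $\sigma_x(a)$ and $\sigma'_x(a)$ are within $n^{-3}$ of $a\lambda_{|x|}$ for all $a\le N$ and all $x$ with $|x|\in W$.

The wiring is good with probability $1-e^{-\Omega(n^2)}$. To see this, fix $x$ and $a$. By (ii), truncating each $Q_j(x)$ at $n^{-10}$ changes its mean by at most $e^{-n^2}$, and changes its value with probability at most $e^{-n^2}$. The truncated sum has mean $O(1)$ and variance $O(n^{-10})$. By Bernstein's inequality it deviates from its mean by $n^{-3}/2$ with probability $e^{-\Omega(n^4)}$. Replacing $Q_j$ by $-\ln(1-Q_j)$ adds $O(n^{-10})$ to the sum. A union bound over $x$ and $a$ completes the argument.

For $r\in W$ put
\[
b_r=\Big\lceil\frac{0.6+r/(100n)}\lambda\Big\rceil,\qquad v_r=b_r\lambda_r,\qquad a_r^*=b_r\Big(\frac{\phi(v_r)}{v_r}-1\Big).
\]
Then $v_r\in[0.6,0.62]$ is nondecreasing, $a_r^*\lambda_r\in[2,2.7]$, and $(1-e^{-a_r^*\lambda_r})e^{-v_r}=1/2$. By Proposition~\ref{prop:phi},
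\begin{equation}\label{eq:gap}
a^*_{r+1}/a_r^*\ge b_{r+1}/b_r\ge1+1/(100n).
\end{equation}

For $|x|=r$, let $\pi_x(a)=(1-e^{-\sigma_x(a)})e^{-\sigma'_x(b_r)}$. This rational number is computable in polynomial time and is nondecreasing in $a$. Find the $a<N$ with $\pi_x(a)\le1/2<\pi_x(a+1)$. Choose $a(x)\in\{a,a+1\}$ at random so that $|\E\pi_x(a(x))-1/2|\le2^{-n}$. For this choice use $n$ oracle bits $\cO(\text{label},x)$ with new labels. If there is no such $a$, put $a(x)=N$.

For a good wiring, $\pi_x(a)=(1-e^{-a\lambda_r})e^{-v_r}\pm O(n^{-3})$. So the required $a$ exists, and
\begin{equation}\label{eq:near}
a(x)=(1\pm O(n^{-3}))a^*_{|x|}.
\end{equation}
For $j\le N$, let $r(j)\in W$ be a weight for which $a^*_{r(j)}$ is nearest to $j$, up to an additive error $1$. Let $A_j$ be the slice function at weight $r(j)$ that equals $[j\le a(x)]$ on that slice. On $W$, define
\[
f(x)=\bigvee_{j\le N}\big(A_j(x)\wedge C_j(x)\big)\ \wedge\ \neg\bigvee_{j\le N}\big([j\le b_{|x|}]\wedge C'_j(x)\big).
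\]

\head{Security with a random oracle.} Suppose that the wirings of all windows are good. By \eqref{eq:gap} and \eqref{eq:near}, $a(x)>j$ when $|x|>r(j)$, and $a(x)<j$ when $|x|<r(j)$. Hence $A_j(x)=[j\le a(x)]$ throughout the window, and
\[
\Pr_\cO[f(x)=1]=\E\pi_x(a(x))=1/2\pm2^{-n}.
\]

Two uniform inputs differ in at least $n/4$ positions, except with probability $e^{-n/8}$. So they give a random probe the same arguments with probability at most $e^{-n/8}+(3/4)^\ell$. If this happens for no probe and no pair among $m$ samples, then the samples use disjoint sets of oracle entries, and their labels are independent. A sample misses the windows with probability at most $2e^{-2\ell}$. There are $\poly(n)$ probes and $\ell\ge n^{1/4}$, so the advantage is at most $m^22^{-\Omega(\ell)}$.

\head{Replacing the oracle.} One-way functions give PRFs~\cite{HILL,GGM}. Replace $\cO$ by a PRF, and let the key consist of the wiring and the PRF key. Since $f$ is computable in polynomial time with access to $\cO$, a distinguisher of size $S$ has advantage at most $S^22^{-\Omega(\ell)}$ plus that of an oracle circuit of size $S\cdot\poly(n)$ against the PRF. This is negligible for polynomial $S$. Under the subexponential assumption, a key of length $\poly(n)$ gives a PRF against which circuits of size $2^n$ have advantage at most $2^{-n}$. The family is then $(2^{\Omega(\ell)},2^{-\Omega(\ell)})$-secure.

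\head{Complexity.} For every key, the probes and the $A_j$ are slice functions with polynomial-size circuits. By Theorem~\ref{thm:berk} they have polynomial-size monotone circuits. Each $[j\le b_{|x|}]$ is a threshold function. Lemma~\ref{lem:stack} gives a polynomial-size circuit with at most $\log k$ negations. For $k=2$ this is one negation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:term}]
Let $p_0=\min W/n$ and $p=|x|/n$. Over the wiring, the arguments of all probes are independent bits of mean $p$. So every distribution below depends on $x$ only through $p$.

\emph{Probes.} Let $Y$ be binomial with parameters $\ell,p_0$, and let $\xi$ be an independent uniform bit. Let $\theta_0$ be the largest integer with $\Pr[Y+\xi\ge\theta_0]\ge1/2$. Choose each threshold independently from $\{\theta_0,\theta_0+1\}$, with probabilities that make $\Pr[Y+\xi\ge\theta]=1/2$. By Chebyshev's inequality, $\theta_0=\ell p_0\pm O(\sqrt\ell)$. By Stirling's formula, $\epsilon_0:=\Pr[Y=\theta-1]=\Theta(\ell^{-1/2})$.

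\emph{Coins.} A \emph{coin} is a recursive majority-of-three of depth $h$ over independent probes, where $h$ is least with $(3/2)^h\ge1/\epsilon_0$. Let $q$ be the probability over $\cO$ that the coin is $0$ at $x$, and let $u(p)=\E q$. Then $u$ is nonincreasing and $u(p_0)=1/2$. The mean of a probe has derivative $O(\sqrt\ell)$ in $p$, and each level of majority multiplies the derivative by at most $3/2$. So $|u'|=O(\ell)$, and on $W$,
\begin{equation}\label{eq:drift}
0\le1/2-u(p)=O(c_1/\log^2n).
\end{equation}

We show that a coin depends substantially on the oracle. At $p=p_0$, evaluate one random wiring with two independent oracles. Let $1-\epsilon_j$ be the correlation between the two unbiased values of a gate at height $j$. For $j=0$ this agrees with the definition of $\epsilon_0$. Majority-of-three maps correlation $\rho$ to $\frac34\rho+\frac14\rho^3$. Hence $\epsilon_j\le1$, and
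\[
\epsilon_{j+1}\ge\tfrac32\epsilon_j\big(1-\tfrac12\epsilon_j\big),\qquad\text{so}\qquad\frac1{\epsilon_{j+1}}\le\frac2{3\epsilon_j}+\frac23.
\]
Thus $1/\epsilon_h\le(2/3)^h/\epsilon_0+2\le3$, and $\E[q(1-q)]=\epsilon_h/4\ge1/12$ at $p_0$.

For general $x$, take $x_0\le x$ of weight $\min W$. Monotonicity gives $\E|q(x)-q(x_0)|=1/2-u(p)=o(1)$. So $\E[q(1-q)]\ge1/16$ on $W$, and therefore $\E q^2\le\frac{15}{16}u$.

\emph{The formula.} Let $L=O(\log n)$ be least with $(15/16)^L\le n^{-2}$. Put $\Lambda=\lceil21\ln n\rceil$ and $M=2^L\Lambda$. Let $C$ be the AND of $M$ clauses, each the OR of $L$ coins, with all coins independent. Let $X_j$ be the probability over $\cO$ that clause $j$ is false at $x$. Then the $X_j$ are independent, and
\[
Q(x)=\prod_{j\le M}(1-X_j),\qquad\E X_j=u^L,\qquad\E X_j^2\le n^{-2}u^L.
\]
For small enough $c_1$, \eqref{eq:drift} gives $Mu^L=\Lambda(2u)^L\in[\Lambda-0.001,\Lambda]$. So $\lambda_r=(1-u^L)^M=e^{-\Lambda\pm0.002}$, which proves (i).

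By \eqref{eq:tail}, $\sum_jX_j\ge Mu^L/2$ except with probability $\exp(-n^2Mu^L/8)\le e^{-n^2}$. In that case $Q(x)\le\exp(-Mu^L/2)\le n^{-10}$, which proves (ii). Since the formula is read-once, $\lambda_r$ and $Q(x)$ can be computed exactly, gate by gate.
\end{proof}

\section{Discussion and Open Problems}

\noindent\textbf{Time versus samples.} The exponents in Theorems~\ref{thm:main} and~\ref{thm:time} differ by a factor $\log^{2/3}(n/k)$. We do not know whether time $\exp(O(n^{1/3}k^{2/3}))$ is achievable.

\head{Smaller circuits.} Theorem~\ref{thm:prf} loses $\log^{4/3}n$ in the exponent, because the CNF in Proposition~\ref{prop:term} narrows each window by a factor $\log^2n$. The polynomial that bounds the circuit size also has large degree. It would be interesting to remove either cost.

\head{Low-level Fourier coefficients.} A conjecture recorded in~\cite{CGLLS} asserts that every $k$-monotone function, viewed as $\pm1$-valued, has a Fourier coefficient of magnitude $1/\poly(n)$ on a set of size at most $k$. For $k=2$ this would give a distinguisher with polynomially many samples, so Theorem~\ref{thm:main}(b) refutes it.

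\end{document}
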